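# Non-Parametric Quickest Detection of a Change in the Mean: The Minimax Delay to Fourth Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quickest detection of a change from a known density on $[0,1]$ to an arbitrary distribution on $[0,1]$ with mean at least $\eta$. With false alarm rate $\alpha$ and $L=|\ln\alpha|$, Liang and Veeravalli showed that the minimax delay is $(L/I)(1+o(1))$, where $I$ is the smallest Kullback–Leibler divergence over the post-change class. We determine the minimax delay up to an additive error $o(L^{-2})$, with explicit terms of orders $L$, $1$, $L^{-1}$ and $L^{-2}$. The expansion is attained by a CUSUM test with a corrected score and a threshold adjusted by a U-statistic. We also expand the worst-case delay of an observer who is told the post-change distribution. The two expansions first differ at order $L^{-2}$, by a multiple of the sum of the squared positive eigenvalues of an explicit kernel. If the pre-change density is positive, this difference is nonzero, so no least favorable distribution exists for small $\alpha$.

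## I. Introduction

In quickest change detection (QCD), the distribution of an observation sequence changes at an unknown time, and an alarm should follow soon afterwards while false alarms stay rare. In Lorden's minimax formulation [1] with known pre- and post-change distributions, Page's Cumulative Sum (CUSUM) test [2] is exactly optimal [3], [4]. Its delay, including the constant term, is given by renewal theory [5], [6].

Often only one feature of the post-change distribution can be specified. Liang and Veeravalli [7] considered bounded observations whose mean rises above a given level. They proved that a CUSUM test based on an exponential tilt of the pre-change density is minimax to first order, and later allowed non-stationary post-change observations [8].

One line of work on unknown distributions uses estimation or mixtures. It includes tests based on density estimates [9] and e-detectors [10]. For bounded means, Ram and Ramdas [11] obtained the sharp first-order delay with a composite pre-change class. Optimality up to an additive $o(1)$ is known for sequential tests with finitely many or one-parameter alternatives [12], [14], where weights compensate for differences in overshoot.

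A second line of work is the minimax robust approach. Under joint stochastic boundedness, the CUSUM test for the least favorable distributions is exactly minimax [13]. Under weak stochastic boundedness, which is the condition used in [7], it is minimax to first order [15]. We know of no published expansion of the minimax delay beyond first order for the mean-change problem. Our contributions are as follows:

1. We find the first four terms of the minimax delay in the problem of [7], for every pre-change density on $[0,1]$.
2. We construct a test that attains all four terms, and prove a matching lower bound for all stopping times.
3. We show that not knowing the post-change distribution increases the worst-case delay by only $O(|\ln\alpha|^{-2})$, and find the exact coefficient.
4. For positive pre-change densities, we show that this coefficient is positive, and that the test of [7] misses the constant term whatever its threshold.

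## II. Problem Statement

Let $X_1,X_2,\dots\in[0,1]$ be independent, with $X_t\sim P_0$ for $t<\nu$ and $X_t\sim Q$ for $t\ge\nu$. The change-point $\nu$ is deterministic and unknown. The distribution $P_0$ is known and has density $p_0$ and mean $\mu_0$. We write $Qf=\int f\,dQ$, and $\mathbb E^Q$ for expectation when all observations have law $Q$. Fix $\eta>\mu_0$ with $P_0\{X>\eta\}>0$, and let
$$\mathcal P_1=\{Q\text{ on }[0,1]:\ \mathbb E^Q X\ge\eta\}.$$

Stopping times refer to the filtration $(\mathcal F_t)$ of the observations, possibly enlarged by independent randomization. Define
$$\mathrm{WADD}^Q(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu^{P_0,Q}\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big]$$
and $\mathcal C_\alpha=\{T:\mathbb E^{P_0}T\ge1/\alpha\}$. The minimax and maximin delays are
$$D_\alpha=\inf_{T\in\mathcal C_\alpha}\sup_{Q\in\mathcal P_1}\mathrm{WADD}^Q(T),\qquad 
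\underline D_\alpha=\sup_{Q\in\mathcal P_1}\inf_{T\in\mathcal C_\alpha}\mathrm{WADD}^Q(T).$$
A distribution $Q\in\mathcal P_1$ is *least favorable* if $\inf_{T\in\mathcal C_\alpha}\mathrm{WADD}^Q(T)=D_\alpha$. If one exists, then $\underline D_\alpha=D_\alpha$.

Let $\kappa_0(\lambda)=\ln\mathbb E^{P_0}e^{\lambda X}$, and from now on let $\lambda>0$ solve $\kappa_0'(\lambda)=\eta$. Put
$$\ell(x)=\lambda x-\kappa_0(\lambda),\qquad dP^*=e^{\ell}dP_0,\qquad I=P^*\ell,\qquad L=|\ln\alpha|.$$

**Theorem II.1** ([7]). *As $\alpha\to0$, $D_\alpha=(L/I)(1+o(1))$. This is attained by the CUSUM test with increments $\ell(X_t)$ and threshold $L$.*

We use the following classical facts [16, Chs. XII, XVIII]. Let $S_t$ be a random walk with $S_0=0$ and bounded increments of positive mean. Put $S_t^*=\max_{k\le t}S_k$ and $U_t=-\min_{k\le t}S_k$, and write $y^\pm=\max(\pm y,0)$. Spitzer's identities give
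$$\mathbb EU_\infty=\sum_{n\ge1}\frac{\mathbb ES_n^-}{n},\qquad 
\sum_{t\ge0}\mathbb Ee^{-S_t^*}=\exp\sum_{n\ge1}\frac{\mathbb Ee^{-S_n^+}}{n}.\tag{1}$$
Let $\varphi,\varphi_+,\varphi_-$ be the characteristic functions of the increment, the strict ascending ladder height, and the defective weak descending ladder height. The Wiener–Hopf factorization gives
$$1-\varphi=(1-\varphi_+)(1-\varphi_-),\qquad \mathbb Ee^{-i\zeta U_\infty}=\frac{1-\varphi_-(0)}{1-\varphi_-(\zeta)}.\tag{2}$$

## III. Main Results

### A. Expansion of the Minimax Delay

Write $\mathbb E^*=\mathbb E^{P^*}$ and $Z_n=\sum_{i\le n}\ell(X_i)$. For $x,y\in[0,1]$ define
$$g(x)=\frac{\ell(x)^2}{2I}-2\sum_{n\ge0}\mathbb E^*(\ell(x)+Z_n)^-,$$
$$H(x,y)=-2\sum_{n\ge0}(n+1)\,\mathbb E^*(\ell(x)+\ell(y)+Z_n)^-.$$
Since $Z_n$ has bounded increments and positive drift, both series converge geometrically and define Lipschitz functions.

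For a function $f$ on $[0,1]$, let $\Pi f$ be $f$ minus its best affine approximation in $L^2(P^*)$. Put $h=\Pi g$, and let $H^\circ$ be obtained by applying $\Pi$ to each variable of $H$. Let $e_1,e_2,\dots$ be the positive eigenvalues, with multiplicity, of the integral operator on $L^2(P^*)$ with kernel $H^\circ$. Define
$$V=P^*h^2,\qquad \Gamma=\sum_je_j^2<\infty,$$
$$A_0=\frac{P^*\ell^2}{2I}-\ln I-2\sum_{n\ge1}\frac1n\mathbb E^*\big[Z_n^-+e^{-Z_n^+}\big],$$
$$A_2=\frac{P^*(\ell h^2)}{2I}-\frac{V\,P^*\ell^2}{4I^2}+\frac12\mathbb E^*[H(X_1,X_2)h(X_1)h(X_2)]+\sum_{n\ge1}\frac1n\mathbb E^*\Big[\Big(\sum_{i\le n}h(X_i)\Big)^2;Z_n<0\Big],$$
$$c_2=IA_2+\frac{I\,P^*h^3}{6}-\frac{A_0V}{2}.$$

**Theorem III.1.** *As $\alpha\to0$,*
$$D_\alpha=\frac LI+\frac{A_0}{I}+\frac{V}{2L}+\frac{c_2+I\Gamma/4}{L^2}+o(L^{-2}),\tag{3}$$
$$D_\alpha-\underline D_\alpha=\frac{I\Gamma}{4L^2}+o(L^{-2}).\tag{4}$$
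*Suppose in addition that $p_0>0$ almost everywhere in a neighborhood of $x_0=\kappa_0(\lambda)/\lambda\in(\mu_0,\eta)$. Then $V>0$ and $\Gamma>0$. For small $\alpha$ there is then no least favorable distribution, and every CUSUM test in $\mathcal C_\alpha$ with increments $\ell(X_t)$ has worst-case delay at least $D_\alpha+c$, where $c>0$ does not depend on $\alpha$.*

Section III-B prepares the proof. Sections III-C and III-D give the upper and lower bounds, and Section III-E proves the last part.

### B. A Corrected CUSUM Statistic

From now on $\alpha$ is small. All estimates are uniform in $Q\in\mathcal P_1$, and $c,C$ denote positive constants independent of $\alpha$ and $Q$. A quantity is *negligible* if it is $O(L^{-j})$ for every $j$.

Set
$$\varepsilon=I/L,\qquad d\bar Q=(1+\varepsilon h)\,dP^*,\qquad z=\ell+\ln(1+\varepsilon h).$$
Since $h$ is orthogonal to affine functions, $\bar Q$ is a distribution with mean $\eta$, and $d\bar Q=e^zdP_0$. Since $h$ is Lipschitz, the slope of $z$ lies in $[\lambda/2,2\lambda]$. Also $|z|\le B$ for a constant $B$.

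Write $\bar{\mathbb E}=\mathbb E^{\bar Q}$, $\mu_Q=Qz$ and $\bar\mu=\bar Qz$. Define
$$S_t=\sum_{i\le t}z(X_i),\qquad W_t=(W_{t-1}+z(X_t))^+,\quad W_0=0,$$
and let $\tau(x)=\inf\{t:W_t\ge x\}$. For $Q\in\mathcal P_1$ we have $\mu_Q\ge I-C\varepsilon$. Hoeffding's lemma therefore gives, for some $c\in(0,1)$ and $c'>0$,
$$\mathbb E^Qe^{-cS_n}\le e^{-c'n}.\tag{5}$$
Define
$$F(Q)=\frac{Qz^2}{2\mu_Q}-2\sum_{n\ge1}\frac{\mathbb E^QS_n^-}{n},\qquad 
G=\sum_{t\ge0}\bar{\mathbb E}e^{-S_t^*}=\sum_{t\ge0}\bar{\mathbb E}e^{-W_t}.$$
The two sums for $G$ agree because $W_t$ and $S_t^*$ have the same law. Finally, put
$$b=L-\ln(\bar\mu G^2),\qquad v=\frac{b+F(\bar Q)}{\bar\mu}.$$

**Lemma III.2.** $\displaystyle v=\frac LI+\frac{A_0}I+\frac V{2L}+\frac{c_2}{L^2}+o(L^{-2})$.

*Proof.* Let $\psi(y)=y^-+e^{-y^+}$ and $a_n(\varepsilon)=\bar{\mathbb E}\psi(S_n)$. By (1), $v=(L+A(\varepsilon))/\bar\mu$, where
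$$A(\varepsilon)=\frac{\bar Qz^2}{2\bar\mu}-\ln\bar\mu-2\sum_{n\ge1}\frac{a_n(\varepsilon)}n.$$
Using $P^*h=P^*(h\ell)=0$, we get
$$\bar\mu=I+\tfrac12\varepsilon^2V-\tfrac16\varepsilon^3P^*h^3+O(\varepsilon^4),$$
$$\bar Qz^2=P^*\ell^2+\varepsilon P^*(h\ell^2)+\varepsilon^2\big(V+P^*(\ell h^2)\big)+O(\varepsilon^3).$$
Put $h_i=h(X_i)/(1+\varepsilon h(X_i))$. We differentiate both the law and the score in $\varepsilon$. Since $\psi(y)+\psi'(y)=y^-$ and $S_n$ has no atoms,
$$a_n'=\bar{\mathbb E}\Big[S_n^-\sum_ih_i\Big],\qquad 
a_n''=\bar{\mathbb E}\Big[S_n^-\sum_{i\ne j}h_ih_j-\mathbf 1\{S_n<0\}\Big(\sum_ih_i\Big)^2\Big].$$
These are continuous in $\varepsilon$ and uniformly $O(e^{-cn})$ by (5), so the series can be differentiated twice term by term. Collecting terms gives $A'(0)=P^*(hg)=V$ and
$$A(\varepsilon)=A_0+V\varepsilon+A_2\varepsilon^2+o(\varepsilon^2).$$
Substitute into $v=(L+A(\varepsilon))/\bar\mu$ and use $\varepsilon=I/L$. ∎

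The class $\mathcal P_1$ contains distributions under which $z(X)$ is lattice, so a renewal expansion cannot hold uniformly over it. Let $\varphi_Q(\zeta)=Qe^{i\zeta z}$. Call $Q\in\mathcal P_1$ *near* if
$$\sup_{|\zeta|\le L^4}|\varphi_Q(\zeta)-\varphi_{\bar Q}(\zeta)|\le2L^{-1/4}.$$
The next lemma adapts the Fourier method of Stone [17] to near distributions. Put $N(x)=\inf\{t:S_t\ge x\}$ and $\rho_Q=Qz^2/(2\mu_Q)-\mathbb E^QU_\infty$. By (1), $F(Q)=\rho_Q-\mathbb E^QU_\infty$.

**Lemma III.3.** *Uniformly over near $Q$ and $x\ge L^{1/10}/2$,*
$$\mathbb E^Q[S_{N(x)}-x]=\rho_Q+O(L^{-3}),\qquad 
\bar{\mathbb E}e^{x-S_{N(x)}}=\frac1{\bar\mu G}+O(L^{-3}).\tag{6}$$
*Uniformly over integrable unimodal $f:\mathbb R\to[0,1]$ that vanish below $L^{1/10}/2$,*
$$\bar{\mathbb E}\sum_{t\ge0}f(S_t^*)=\frac1{\bar\mu}\int f+O(L^{-3}).\tag{7}$$

*Proof.* We first show that
$$|1-\varphi_Q(\zeta)|\ge c\min(|\zeta|,1)\quad\text{for }|\zeta|\le L^4.\tag{8}$$
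For $|\zeta|\le\zeta_0:=I/(2B^2)$, this follows from $|1-\varphi_Q(\zeta)|\ge\mu_Q|\zeta|-B^2\zeta^2/2$.

Let $|\zeta|\ge\zeta_0$. Since $\bar Q$ has density at least $c\min(p_0,1)$, the law of $z(X)$ under $\bar Q$ dominates a measure of mass at least $c$ and density at most $C$. The set $\{|y|\le B:1-\cos\zeta y\le\delta\}$ has length at most $C\sqrt\delta$. Taking $\delta$ small gives $\operatorname{Re}(1-\varphi_{\bar Q}(\zeta))\ge c$, and nearness gives (8).

By (2), the bound (8) also holds for $1-\varphi_+$. Let $\mu_+\in[\mu_Q,B]$ be the mean ladder height, and put
$$q(\zeta)=\frac{1-\varphi_+(\zeta)}{-i\zeta\mu_+}.$$
This function is entire with $q(0)=1$. Comparing Taylor coefficients in (2) gives $q'(0)=i\rho_Q$.

Let $R(x)=\mathbb E^QS_{N(x)}-x-\rho_Q$ for $x>0$, and $R(x)=0$ otherwise. This function is uniformly bounded. By Wald's identity, $\mathbb E^QS_{N(x)}$ is $\mu_+$ times the ladder-height renewal measure of $[0,x)$. Hence, for $\operatorname{Im}\zeta>0$,
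$$\hat R(\zeta):=\int e^{i\zeta x}R(x)\,dx=-\frac{1/q(\zeta)-1+i\rho_Q\zeta}{\zeta^2}.$$
The singularity at zero is removable. Ladder heights are at most $B$, so $q'$ and $\varphi_+'$ are bounded on $|\operatorname{Im}\zeta|\le1$. By (8), $\hat R$ therefore extends to a uniformly bounded analytic function on a rectangle $|\operatorname{Re}\zeta|<L^4$, $|\operatorname{Im}\zeta|<c$. By Cauchy's estimates, each of its derivatives is uniformly bounded on $[-L^4/2,L^4/2]$.

Take a probability density $\varkappa$ in the Schwartz class whose Fourier transform is supported in $[-1/2,1/2]$, and let $\varkappa_L(x)=L^4\varkappa(L^4x)$. Fourier inversion, applied with $e^{-yx}R(x)$ and then $y\downarrow0$, gives
$$(R*\varkappa_L)(x)=\frac1{2\pi}\int\hat R(\zeta)\hat\varkappa(\zeta/L^4)e^{-i\zeta x}\,d\zeta.$$
After $j$ integrations by parts this is at most $C_jL^4x^{-j}$ in modulus. It is thus negligible for $x\ge L^{1/10}/4$.

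The function $R(x)+x$ is nondecreasing for $x>0$, and $\varkappa_L$ has negligible mass outside $[-L^{-3},L^{-3}]$. Therefore
$$(R*\varkappa_L)(x-L^{-3})-CL^{-3}\le R(x)\le(R*\varkappa_L)(x+L^{-3})+CL^{-3}.$$
This proves the first part of (6).

Now $N(x)=\#\{t\ge0:S_t^*<x\}$, and Wald's identity gives $\bar\mu\,\bar{\mathbb E}N(x)=x+\rho_{\bar Q}+O(L^{-3})$. So (7) holds for indicators of intervals. Integrating over the level sets of $f$ proves (7) in general.

Finally take $f(y)=e^{x-y}\mathbf 1\{y\ge x\}$. By the strong Markov property, the left side of (7) is $G\,\bar{\mathbb E}e^{x-S_{N(x)}}$. This gives the second part of (6). ∎

For a signed measure $\omega$ on $[0,1]$ of total mass zero, let $d(\omega)$ be the $L^2[0,1]$ norm of $y\mapsto\omega([0,y])$. Integration by parts gives $|\omega f|\le\operatorname{Lip}(f)\,d(\omega)$. For a kernel $K$, write $K(\omega_1,\omega_2)=\iint K\,d\omega_1d\omega_2$. Given $Q\in\mathcal P_1$, we use the notation
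$$\omega=Q-\bar Q,\qquad d=d(\omega)\le1,\qquad s=\mathbb E^QX-\eta\ge0.$$
Define $\bar g,\bar H$ as $g,H$, with $(z,\bar Q,\bar\mu)$ in place of $(\ell,P^*,I)$.

**Lemma III.4.** *We have $\|\bar g-g\|_\infty+\|\bar H-H\|_\infty=O(\varepsilon)$. For signed measures of mass zero,*
$$|\bar H(\omega_1,\omega_2)|\le C\,d(\omega_1)\,d(\omega_2).\tag{9}$$
*There is a function $r$, not depending on $Q$, with $\|r\|_\infty=O(\varepsilon)$, such that for every near $Q$*
$$b+F(Q)-v\mu_Q=\omega r+\tfrac12\bar H(\omega,\omega)-\Big(\frac\lambda\varepsilon+O(1)\Big)s+O(L^{-1/4}d^2+L^{-4}).\tag{10}$$

*Proof.* The $\varepsilon$-derivatives of the $n$th expectations in $\bar g$ and $\bar H$ are at most $C(n+1)^2\bar{\mathbb P}\{S_n\le2B\}$ in modulus. The first claim follows from (5).

Let $\tilde\omega_j$ be the image of $\omega_j$ under $z$, and let $f_j$ be its distribution function. Then $f_j$ is supported in $[-B,B]$, and $\|f_j\|_2^2\le2\lambda\,d(\omega_j)^2$. Since $\tilde\omega_1*\tilde\omega_2=(f_1*f_2)''$,
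$$\iint(z(x)+z(y)+u)^-\,\omega_1(dx)\,\omega_2(dy)=(f_1*f_2)(-u).\tag{11}$$
The right side is at most $\|f_1\|_2\|f_2\|_2$ in modulus and vanishes for $|u|>2B$. With (5), this proves (9).

Let $f$ correspond to $\omega=Q-\bar Q$. By (11), for $\theta\in[0,1]$ and $n\ge3$,
$$\frac{\partial^3}{\partial\theta^3}\frac{\mathbb E^{\bar Q+\theta\omega}S_n^-}{n}=(n-1)(n-2)\,\mathbb E^{\bar Q+\theta\omega}(f*f*\tilde\omega)(-S_{n-3}).$$
For $n<3$ this derivative is zero. The function $f*f*\tilde\omega$ vanishes outside $[-3B,3B]$. By nearness and $|\hat f(\zeta)|\le2/|\zeta|$, its supremum norm is at most
$$\frac1{2\pi}\int|\hat f|^2\,|\varphi_Q-\varphi_{\bar Q}|\le C(L^{-1/4}d^2+L^{-4}).$$
By (5), the same bound holds for the remainder after second-order Taylor expansion of the series in $F$.

For the first term of $F$ we have
$$\frac{Qz^2}{2\mu_Q}-\frac{\bar Qz^2}{2\bar\mu}=\frac{\omega z^2}{2\bar\mu}-(\omega z)\Big(\frac{\bar Qz^2}{2\bar\mu^2}+O(d)\Big),\qquad \omega z=\lambda s+O(\varepsilon d).$$
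Put $v'=v+\bar Qz^2/(2\bar\mu^2)$, which is $1/\varepsilon+O(1)$ by Lemma III.2. The left side of (10) equals $F(Q)-F(\bar Q)-v\,\omega z$, and hence equals
$$\omega(\bar g-v'z)+\tfrac12\bar H(\omega,\omega)+O(s+L^{-1/4}d^2+L^{-4}).$$
Define $r=\bar g-g+h-v'\ln(1+\varepsilon h)$. Then $\|r\|_\infty=O(\varepsilon)$ and $\bar g-v'z=r+(g-h)-v'\ell$. Since $g-h$ is affine and $\omega\ell=\lambda s$, (10) follows. ∎

We also need a change of measure, based on the weights used by Moustakides [3] and Ritov [4]. Put $\gamma_0=1$ and $\gamma_k=(1-e^{W_{k-1}+z(X_k)})^+$. Then $\gamma_k>0$ implies $W_k=0$, and induction gives
$$e^{W_t}=\sum_{k\le t}\gamma_ke^{S_t-S_k}.$$
Let $\bar{\mathbb E}_k$ denote expectation when $X_1,\dots,X_k$ have law $P_0$ and later observations have law $\bar Q$. For $E\in\mathcal F_t$, the last display gives $\mathbb P^{P_0}(E)=\sum_{k\le t}\bar{\mathbb E}_k[\gamma_ke^{-W_t};E]$. Take $E=\{T>t\}$ or $E=\{T=t\}$ and sum over $t$. For every stopping time $T$ we obtain
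$$\mathbb E^{P_0}T=\sum_{k\ge0}\bar{\mathbb E}_k\Big[\gamma_k\sum_{k\le t<T}e^{-W_t}\Big],\tag{12}$$
$$\mathbb P^{P_0}\{T<\infty\}=\sum_{k\ge0}\bar{\mathbb E}_k\big[\gamma_ke^{-W_T};\,k\le T<\infty\big].\tag{13}$$

### C. Performance Analysis of an Adjusted-Threshold Test

The test estimates the excess delay (10) from the data and lowers its threshold by the estimate. Compensating for overshoot differences goes back to [12], [14]. CUSUM tests with observation-dependent thresholds of a different form are studied in [18].

Let $a=\sqrt L$ and $m=\lfloor L/I-L^{2/3}\rfloor$. Let $b'=L+O(1)$, and let $Y$ be a function of $m$ observations with $|Y|\le C_Y$, a constant. The test $T(b',Y)$ is defined as follows.

- If no *block* is open, one opens as soon as $W_t\ge2a$. It closes as soon as $W_t\le a$.
- If a block opened at a time $\sigma\le t-m$ and is still open at time $t$, the threshold at time $t$ is $b'-Y(X_{\sigma+1},\dots,X_{\sigma+m})$. Otherwise it is $b'$.
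- The test stops when $W_t$ is at least the current threshold.

In particular, $T(b',0)=\tau(b')$.

**Lemma III.5.** *Let $T=T(b',Y)$ and $Q\in\mathcal P_1$.*

*(a) $\mu_Q\mathrm{WADD}^Q(T)\le b'+C_Y+B$.*

*(b) If $\mu_Q\le I+L^{-1/2}$, then $\mu_Q\mathrm{WADD}^Q(T)\le b'-\mathbb E^QY+B+o(1)$.*

*(c) If in addition $Q$ is near, then both $\mu_Q\mathrm{WADD}^Q(T)$ and $\mu_Q\mathbb E^QT$ equal $b'-\mathbb E^QY+F(Q)+O(L^{-3})$.*

*(d) $\mathbb E^{P_0}T=\bar\mu G^2e^{b'}(1+O(L^{-3}))/\bar{\mathbb E}e^Y$.*

*Proof.* Condition on a pre-change history with no alarm. Count time from the change, and let $w$ be the initial value of the statistic. The test stops no later than the first time $w+S_t\ge b'+C_Y$. By Wald's identity, the expected delay is at most $(b'+C_Y+B-w)/\mu_Q$. This proves (a). It also shows that histories with $w>a$ give delays below the values in (b) and (c).

Let $w\le a$, so that no block is open, and let $\sigma$ be the next opening time. Outside an event of negligible probability,
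$$\inf_{t\ge\sigma}(S_t-S_\sigma)>-a,\qquad \max_{k\le m}(S_{\sigma+k}-S_\sigma)\le b'-4a.$$
The first bound follows from (5). The second follows from Hoeffding's inequality, since $m\mu_Q\le L-IL^{2/3}+O(\sqrt L)$.

When both bounds hold, the block never closes and there is no alarm up to time $\sigma+m$. Moreover $x:=b'-Y-W_{\sigma+m}\ge a$, and
$$W_T=b'-Y+\mathcal O,\tag{14}$$
where $\mathcal O\in[0,B]$ is the overshoot of the walk $S_{\sigma+m+k}-S_{\sigma+m}$ over the level $\max(x,a)$. Both sides of (14) are always $b'+O(1)$. Conditionally on $\mathcal F_{\sigma+m}$, (6) applies to $\mathcal O$ when $Q$ is near.

We have $W_t=S_t+\max(w,U_t)$. Also $T\ge cL$ on every path, so $\mathbb E^Q(U_\infty-U_T)$ is negligible by (5). Wald's identity gives, up to a negligible error,
$$\mu_Q\mathbb E^QT=b'-\mathbb E^QY+\mathbb E^Q\mathcal O-\mathbb E^Q\max(w,U_\infty).$$
The last expectation is nonnegative and is smallest at $w=0$. This proves (b) and, with (6), (c).

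For (d), note that the test starts afresh whenever $W_k=0$. Also $W_T>0$, and $T\le\tau(b'+C_Y)$ has finite mean under $P_0$. Dividing (12) by (13) therefore gives
$$\mathbb E^{P_0}T=\frac{\bar{\mathbb E}\sum_{t<T}e^{-W_t}}{\bar{\mathbb E}e^{-W_T}}.$$
The numerator differs negligibly from $G$, by $T\ge cL$, $W_t\ge S_t^+$ and (5). By (14) and (6), the denominator is $e^{-b'}\bar{\mathbb E}e^Y(1+O(L^{-3}))/(\bar\mu G)$. ∎

**Lemma III.6.** *Let $Y_0$ be a function of $m$ observations, bounded by a constant. For small $\alpha$ there is a test $T\in\mathcal C_\alpha$ with the following property. For every $Q\in\mathcal P_1$, either $\mathrm{WADD}^Q(T)\le v$, or $Q$ is near and*
$$\mu_Q\big(\mathrm{WADD}^Q(T)-v\big)\le\ln\bar{\mathbb E}e^{Y_0}-\mathbb E^QY_0+\big[b+F(Q)-v\mu_Q\big]+2L^{-5/2}.\tag{15}$$

*Proof.* Let $\hat\varphi(\zeta)=m^{-1}\sum_{j\le m}e^{i\zeta z(X_j)}$. Take $T=T(b',Y)$ with
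$$Y=Y_0+C_1\mathbf 1\Big\{\sup_{|\zeta|\le L^4}|\hat\varphi-\varphi_{\bar Q}|>L^{-1/4}\Big\},\qquad b'=b+\ln\bar{\mathbb E}e^{Y_0}+L^{-5/2},$$
where $C_1>0$ is a constant chosen below.

These characteristic functions are $B$-Lipschitz. Hoeffding's inequality on a grid of spacing $1/L$ shows that, under any $Q$, the event $\sup_{|\zeta|\le L^4}|\hat\varphi-\varphi_Q|>L^{-1/4}$ has probability at most $CL^5e^{-c\sqrt L}$. So, up to negligible probability, the indicator is zero under $\bar Q$ and one under every $Q$ that is not near.

Lemma III.5(d) and the definition of $b$ now give
$$\alpha\,\mathbb E^{P_0}T=e^{L^{-5/2}}(1+O(L^{-3}))\ge1.$$

If $\mu_Q>I+L^{-1/2}$, Lemma III.5(a) bounds the delay by $L/I-c\sqrt L\le v$. Suppose then that $\mu_Q\le I+L^{-1/2}$.

If $Q$ is not near, part (b) gives $\mu_Q\mathrm{WADD}^Q(T)\le L+C-C_1+o(1)$, while $\mu_Qv\ge L-C$. Here $C$ does not depend on $C_1$, so a large $C_1$ makes the delay at most $v$. If $Q$ is near, part (c) and $Y\ge Y_0$ give (15). ∎

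To use (15), we dominate $\bar H$ by a kernel of nearly minimal norm. The domination must also hold for $Q$ singular with respect to $P^*$. Let $\|\cdot\|$ denote the norm of $L^2(P^*\times P^*)$.

**Lemma III.7.** *For every $\delta>0$ there are $\delta'>0$ and a bounded symmetric kernel $K$, both independent of $\alpha$, such that $\|K\|\le\sqrt\Gamma+\delta$ and, for small $\alpha$ and all $Q\in\mathcal P_1$,*
$$\bar H(\omega,\omega)\le K(\omega,\omega)-\delta'd^2+Cs.$$

*Proof.* Let $\chi=(\chi_0,\dots,\chi_J)^\top$ be the piecewise linear hat functions on the grid $\{j/J\}$. Put $\omega_J=\sum_j(\omega\chi_j)\delta_{j/J}$. This measure has mass zero, first moment $s$, and total variation at most 2. Its distribution function is the orthogonal projection $\mathsf P_J$ of that of $\omega$ onto the functions constant on grid cells.

Define, with inner products in $L^2[0,1]$,
$$K_0(x,y)=\langle\mathbf 1_{[x,1]},\mathbf 1_{[y,1]}\rangle,\qquad 
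K_J(x,y)=\langle(1-\mathsf P_J)\mathbf 1_{[x,1]},(1-\mathsf P_J)\mathbf 1_{[y,1]}\rangle.$$
Then $|K_0|\le1$ and $|K_J|\le1/J$. Also $K_0(\omega,\omega)=d^2$ and $K_J(\omega,\omega)=d(\omega-\omega_J)^2$. With $C$ the constant of (9),
$$\bar H(\omega,\omega)-\bar H(\omega_J,\omega_J)\le2C\,d\cdot d(\omega-\omega_J)\le\delta'd^2+\frac{C^2}{\delta'}K_J(\omega,\omega).$$

Since $|\omega\chi_j|\le Jd$ and $\|\bar H-H\|_\infty\to0$, we have $\bar H(\omega_J,\omega_J)\le H(\omega_J,\omega_J)+\delta'd^2$ for small $\alpha$. The kernel $H-H^\circ$ is a sum of bounded terms, each affine in one variable. Hence
$$H(\omega_J,\omega_J)=(\omega\chi)^\top\mathbf H\,(\omega\chi)+O(s),\qquad \mathbf H=\big(H^\circ(i/J,j/J)\big)_{i,j}.$$

For $t\ge0$ let $\mathbf N_t=P^*(\chi\chi^\top)+t\,\mathrm{Id}$. For $t>0$ define
$$\mathbf K=\mathbf N_t^{-1/2}\big(\mathbf N_t^{1/2}\mathbf H\mathbf N_t^{1/2}\big)_+\mathbf N_t^{-1/2},\qquad K'(x,y)=\chi(x)^\top\mathbf K\chi(y),$$
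where $(\cdot)_+$ is the positive part of a symmetric operator. Then $\mathbf K\succeq\mathbf H$ and $\mathbf K\succeq0$. So
$$K=K'+3\delta'K_0+(C^2/\delta')K_J$$
satisfies the required inequality.

It remains to bound the norm. Since $\mathbf N_0\preceq\mathbf N_t$,
$$\|K'\|^2=\operatorname{tr}(\mathbf K\mathbf N_0\mathbf K\mathbf N_0)\le\big\|(\mathbf N_t^{1/2}\mathbf H\mathbf N_t^{1/2})_+\big\|_{\rm HS}^2.$$
As $t\downarrow0$, the right side tends to the sum of the squared positive eigenvalues of the kernel $\chi(x)^\top\mathbf H\chi(y)$ on $L^2(P^*)$. As $J\to\infty$, that kernel tends uniformly to $H^\circ$. The Hilbert–Schmidt norm of the positive part is continuous, being the distance to the cone of negative semidefinite operators. So the sum tends to $\Gamma$. Choose $\delta'$ small, then $J$ large, then $t$ small. ∎

**Theorem III.8.** $\displaystyle D_\alpha\le v+\frac{\varepsilon^2\Gamma}{4I}+o(\varepsilon^2)$ *and* $\underline D_\alpha\le v+o(\varepsilon^2)$.

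*Proof.* Fix $\delta>0$ and take $K$ from Lemma III.7. Let $\bar K$ be $K$ centered under $\bar Q$ in each variable. Apply Lemma III.6 with
$$Y_0=\frac1m\sum_{i\le m}\big(r(X_i)-\bar Qr\big)+\frac1{m(m-1)}\sum_{i<j\le m}\bar K(X_i,X_j).$$
Then $\mathbb E^QY_0=\omega r+\frac12K(\omega,\omega)$.

Under $\bar Q$, all the summands are centered and uncorrelated. Centering does not increase the $L^2(\bar Q\times\bar Q)$ norm, and $m\varepsilon\to1$. Hence
$$\bar{\mathbb E}Y_0^2\le\tfrac12\varepsilon^2\|K\|^2+o(\varepsilon^2).$$
In the fourth moment of the double sum, a term vanishes unless each of its indices occurs at least twice. Only $O(m^4)$ terms remain, so $\bar{\mathbb E}Y_0^4=O(\varepsilon^4)$. Since $Y_0$ is bounded,
$$\ln\bar{\mathbb E}e^{Y_0}\le\tfrac12\bar{\mathbb E}Y_0^2+C\,\bar{\mathbb E}|Y_0|^3\le\tfrac14\varepsilon^2\|K\|^2+o(\varepsilon^2).$$
By (10) and Lemma III.7, the right side of (15) is at most
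$$\tfrac14\varepsilon^2\|K\|^2+o(\varepsilon^2)-\Big(\frac{\delta'}2-CL^{-1/4}\Big)d^2-\Big(\frac\lambda\varepsilon-C\Big)s.$$
For small $\alpha$ the last two terms can be dropped. Divide by $\mu_Q\ge I-C\varepsilon$ and let $\delta\downarrow0$ to get the first bound. Letting $\delta$ decrease slowly enough with $\alpha$ gives a single family of tests that attains it.

For the second bound, the test may depend on $Q$. Put $f_\omega(x)=\int_x^1\omega([0,y])\,dy$, so that $|f_\omega|\le d$ and $\omega f_\omega=d^2$. For a constant $C_2$, take
$$f=r+C_2f_\omega,\qquad Y_0=\frac1m\sum_{i\le m}\big(f(X_i)-\bar Qf\big).$$
Then $\mathbb E^QY_0=\omega r+C_2d^2$. Hoeffding's lemma gives $\ln\bar{\mathbb E}e^{Y_0}\le C(\varepsilon^2+C_2^2d^2)/m$. By (9) and (10), the right side of (15) is at most
$$\big(C-C_2+CC_2^2/m\big)d^2+o(\varepsilon^2),$$
with $C$ independent of $C_2$. Choose $C_2=C+1$. ∎

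### D. Lower Bound for Arbitrary Stopping Times

Let $\pi$ be a prior on finitely many $Q\in\mathcal P_1$, each absolutely continuous with respect to $\bar Q$. Define
$$M_t=\int\prod_{i\le t}\frac{dQ}{d\bar Q}(X_i)\,\pi(dQ),\qquad W_t^*=\max_{k\le t}W_k,$$
$$\Psi(\pi)=\bar{\mathbb E}\sum_{t\ge0}\min\big(M_t,e^{b-W_t^*}\big).$$
The next lemma expresses a stopping cost through a running maximum, in the spirit of Darling, Liggett and Taylor [19].

**Lemma III.9.** *Every $T\in\mathcal C_\alpha$ satisfies $\max_{Q\in\operatorname{supp}\pi}\mathrm{WADD}^Q(T)\ge\Psi(\pi)-1/\bar\mu$.*

*Proof.* Call the left side $D$, and assume that it is finite. Fix $k$ and work on the event $\{T>k,\gamma_k>0\}$, where $W_k=0$. Let $M_{k,t}$ and $W^*_{k,t}$ be the processes above, restarted at time $k$.

Averaging over $\pi$ the delay for a change at time $k+1$ gives
$$\bar{\mathbb E}_k\Big[\sum_{k\le t<T}M_{k,t}\,\Big|\,\mathcal F_k\Big]\le D.$$
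For $t\ge T$ we have $W^*_{k,t}\ge W_T+\max_{T\le j\le t}(S_j-S_T)$. By the definition of $G$,
$$\bar{\mathbb E}_k\Big[\sum_{t\ge T}e^{b-W^*_{k,t}}\,\Big|\,\mathcal F_k\Big]\le Ge^b\,\bar{\mathbb E}_k[e^{-W_T};T<\infty\mid\mathcal F_k].$$
The two left sides add up to at least $\Psi(\pi)$. Multiply by $\gamma_k\mathbf 1\{T>k\}$, take expectations, and sum over $k$. If $\Psi(\pi)>D$, then (13) gives
$$(\Psi(\pi)-D)\,\mathcal N\le Ge^b,\qquad \mathcal N:=\sum_k\mathbb E^{P_0}[\gamma_k;T>k].$$
By (12), $1/\alpha\le\mathbb E^{P_0}T\le G\mathcal N$. Hence $\Psi(\pi)-D\le\alpha G^2e^b=1/\bar\mu$. ∎

**Theorem III.10.** $\displaystyle D_\alpha\ge v+\frac{\varepsilon^2\Gamma}{4I}-o(\varepsilon^2)$ *and* $\underline D_\alpha\ge v-o(\varepsilon^2)$.

*Proof.* Fix $n\ge0$ and orthonormal eigenfunctions $u_1,\dots,u_n$ of $H^\circ$ with positive eigenvalues $e_1,\dots,e_n$. They are bounded, because $H^\circ$ is bounded, and they are orthogonal to affine functions. Put $\Gamma_n=\sum_{j\le n}e_j^2$.

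Let $\theta_j=\pm\varepsilon\sqrt{e_j}$, with independent fair signs, and let $\pi$ be the law of
$$dQ_\theta=\Big(1+\varepsilon h+\sum_j\theta_ju_j\Big)dP^*.$$
Each $Q_\theta$ has mean $\eta$, is near, and has $\mu_{Q_\theta}=I+O(\varepsilon)$. We estimate $\Psi(\pi)$ in four steps.

*Step 1: the delay of $\tau=\tau(b)$.* For $\omega=Q_\theta-\bar Q$ we have $s=0$, $d=O(\varepsilon)$, and $\bar H(\omega,\omega)=\varepsilon^2\Gamma_n+O(\varepsilon^3)$. The term $\omega r$ is $O(\varepsilon^2)$ and has $\pi$-mean zero. Lemma III.5(c) and (10) give
$$\bar{\mathbb E}\sum_{t<\tau}M_t=\int\mathbb E^Q\tau\,\pi(dQ)=v+\frac{\varepsilon^2\Gamma_n}{2I}+o(\varepsilon^2).\tag{16}$$

*Step 2: the fluctuations of $M_t$.* Let $t_1=\lceil1/\varepsilon+L^{2/3}\rceil$. For independent draws $\theta,\theta'$, put
$$p=P^*\frac{(\theta\cdot u)(\theta'\cdot u)}{1+\varepsilon h}.$$
Then $|p|\le C\varepsilon^2$, $\mathbb Ep=0$, and $\mathbb Ep^2=\varepsilon^4(\Gamma_n+o(1))$. Therefore
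$$\bar{\mathbb E}(M_{t_1}-1)^2=\mathbb E(1+p)^{t_1}-1=\tfrac12\varepsilon^2\Gamma_n+o(\varepsilon^2).\tag{17}$$
Next,
$$M_{t+1}-M_t=\sum_j\beta_{j,t}\frac{u_j(X_{t+1})}{1+\varepsilon h(X_{t+1})},\qquad 
\beta_{j,t}=\int\theta_j\prod_{i\le t}\frac{dQ_\theta}{d\bar Q}(X_i)\,d\pi.$$
The products are at most $(1+C\varepsilon)^t$. So, under $\bar Q$ and up to time $t_1$, each $\beta_{j,t}$ is a martingale started at zero with increments $O(\varepsilon^2)$. By Azuma's inequality, with probability at least $1-C t_1e^{-cL^{1/5}}$,
$$|M_{t+1}-M_t|\le L^{-7/5}\quad\text{for all }t<t_1.\tag{18}$$

*Step 3: a pathwise bound.* Put $\sigma=\tau(b-L^{1/10})$ and $\sigma'=\tau(b+L^{1/10})$. Let $\mathcal E$ be the event that (18) holds, $\sigma'\le t_1$, $\sigma'-\sigma\le L^{1/5}$, and $W_t>0$ for all $t\ge\sigma$. Its complement has negligible probability, by Step 2, Hoeffding's inequality and (5).

Put $x=L^{-6/5}$ and
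$$\xi=(M_\sigma-1)\,\mathbf 1\{\sigma\le t_1,\ |M_\sigma-1|\le L^{-1/3}\}.$$
This variable is $\mathcal F_\sigma$-measurable. Since $(M_t-1)^2$ is a submartingale, $\bar{\mathbb E}\xi^2$ is at most the quantity in (17). On $\mathcal E$ we have $|M_t-1|\le L^{-1/3}$ for $t\le t_1$, and $|M_t-1-\xi|\le x$ for $\sigma\le t\le\sigma'$.

Define the unimodal functions
$$f_1(y)=(1+\xi+x-e^{-y})^+\,\mathbf 1\{y<0\},$$
$$f_2(y)=\min(1+\xi-x,e^{-y})\,\mathbf 1\{0\le y<L^{1/10}\}.$$
On $\mathcal E$, the summand $\min(M_t,e^{b-W_t^*})$ is

- equal to $M_t$ for $t<\sigma$;
- at least $M_t-f_1(W_t^*-b)$ for $\sigma\le t<\tau$;
- at least $f_2(W_t^*-b)$ for $t\ge\tau$.

So on $\mathcal E$ the sum over $t$ is at least
$$\Xi=\sum_{t<\tau}M_t+\sum_{t\ge\sigma}(f_2-f_1)\Big(W_\sigma-b+\max_{\sigma\le k\le t}(S_k-S_\sigma)\Big).$$
Now $|\Xi|$ is at most $\tau(1+C\varepsilon)^\tau$ plus the time the walk needs after $\sigma$ to rise by $2L^{1/10}$. By (5), $\bar{\mathbb E}\Xi^2=O(L^2)$. The summands of $\Psi(\pi)$ are nonnegative, so the Cauchy–Schwarz inequality gives $\Psi(\pi)\ge\bar{\mathbb E}\Xi$ up to a negligible error.

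*Step 4: evaluation.* Let $\Phi(y)=(1+y)\ln(1+y)-y$, which is $\frac12y^2(1+O(|y|))$ near zero. Direct integration gives
$$\int f_1=\Phi\big((\xi+x)^+\big),\qquad \int f_2=1-\Phi\big(-(\xi-x)^-\big)-e^{-L^{1/10}}.$$
Also $(\xi+x)^++(\xi-x)^-\le|\xi|+2x$. Both functions vanish for $y<-1$, and $W_\sigma\le b-L^{1/10}+B$. So (7) applies conditionally on $\mathcal F_\sigma$ and yields
$$\Psi(\pi)\ge\bar{\mathbb E}\sum_{t<\tau}M_t+\frac1{\bar\mu}-\frac{1+o(1)}{2\bar\mu}\,\bar{\mathbb E}(|\xi|+2x)^2-O(L^{-3}).$$
Since $x=o(\varepsilon)$, (16) and (17) give
$$\Psi(\pi)-\frac1{\bar\mu}\ge v+\frac{\varepsilon^2\Gamma_n}{2I}-\frac{\varepsilon^2\Gamma_n}{4I}-o(\varepsilon^2).$$
Apply Lemma III.9 and let $\Gamma_n\uparrow\Gamma$ to obtain the first claim. For $n=0$ the prior is the point mass at $\bar Q$, which gives the second. ∎

Since $\varepsilon=I/L$, Lemma III.2 and Theorems III.8 and III.10 prove (3) and (4).

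*Remark.* The lower bounds use only distributions with densities. Thus (3) and (4) are unchanged if $\mathcal P_1$ is restricted to such distributions, as in [7].

### E. Positivity of the Correction Terms

We now prove the last part of Theorem III.1. Assume that $p_0>0$ almost everywhere near $x_0$, which is the zero of $\ell$.

*Proof that $V>0$.* For $n\ge1$ the law of $Z_n$ has no atoms, so $g+2\ell^-$ is continuously differentiable. Hence $g$ is not differentiable at $x_0$. Being continuous, it cannot agree almost everywhere near $x_0$ with an affine function. So $V>0$. ∎

*Proof that $\Gamma>0$.* Let $f\ne0$ be smooth, odd, and supported in $[-\delta,\delta]$. Let $\omega$ be the signed measure whose image under $\ell$ has distribution function $f$. It annihilates affine functions. For small $\delta$ it has the form $u\,dP^*$ with $u\in L^1(P^*)$.

We have $(f*f)(0)=-\|f\|_2^2$. So (11), with $\ell$ in place of $z$, gives
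$$H^\circ(\omega,\omega)=H(\omega,\omega)\ge2\|f\|_2^2\Big(1-\sum_{n\ge1}(n+1)\,\mathbb P^*\{|Z_n|\le2\delta\}\Big).$$
By dominated convergence, this is positive for small $\delta$. Since $H^\circ$ is bounded, the form stays positive when $u$ is truncated at a high level. Thus $H^\circ$ has a positive eigenvalue. By (4), no least favorable distribution exists for small $\alpha$. ∎

*Proof that the tilted CUSUM test misses the constant term.* The proofs of Lemmas III.3 and III.5 remain valid with $z=\ell$ and $\bar Q=P^*$. With these choices, $b+F(P^*)=L+A_0$. By Lemma III.5(d) and monotonicity in the threshold, $\tau(b')\in\mathcal C_\alpha$ forces $b'\ge b-o(1)$.

Take $dQ=(1+\delta h)\,dP^*$ with $\delta>0$ small and fixed. Then $Q\in\mathcal P_1$, $Q\ell=I$, and
$$F(Q)-F(P^*)=\delta P^*(hg)+O(\delta^2)=\delta V+O(\delta^2)>0.$$
Under $Q$ the increments are non-lattice. Wald's identity and the classical renewal theorem give $I\,\mathbb E^Q\tau(b')=b'+F(Q)+o(1)$. With (3), this yields
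$$\mathrm{WADD}^Q(\tau(b'))\ge D_\alpha+\frac{F(Q)-F(P^*)}{I}-o(1).\qquad∎$$

## IV. Discussion

The first two terms of (3) are the classical delay of the CUSUM test for the known pair $(P_0,P^*)$. The remaining terms arise because the renewal constant $F(Q)$ varies among distributions with the same mean.

The term $V/(2L)$ comes from the gradient of $F$. It moves the hardest single distribution from $P^*$ to approximately $\bar Q$, and it is incurred even when the post-change distribution is known. The term $I\Gamma/(4L^2)$ comes from the directions in which $F$ is convex. In those directions the test must estimate a quadratic functional of $Q$ from about $L/I$ observations, and the variance of the estimate raises the false alarm rate.

The results are asymptotic, with $P_0$ and $\eta$ fixed. The test of Section III-C is designed to attain the expansion, and we have not evaluated it numerically. We have also not treated the case where only the pre-change mean and variance are known, or the case where $\eta-\mu_0$ shrinks with $\alpha$.
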